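\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\descr}[1]{(\![{#1}]\!)}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\der}{\Rightarrow^*}
\newcommand{\eps}{\varepsilon}
\newcommand{\SB}{\Sigma_\Box}
\newcommand{\SD}{\Sigma_\Diamond}
\newcommand{\FALC}{\ensuremath{\mathrm{LE}\text{-}\mathcal{FALC}}}

\title{A Dichotomy for Role Axioms in\\ Fuzzy Lattice-based Description Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding and Manoorkar asked how to reason with cyclic TBoxes in the fuzzy lattice-based description logic \FALC, and which RBox axioms admit a decision procedure. We prove a dichotomy for every finite RBox of inclusions $r_1\circ\dots\circ r_n\sqsubseteq r$, $n\geq 1$, in which box roles include only chains of box roles and diamond roles only chains of diamond roles. Consistency of knowledge bases with general TBoxes is decidable if and only if the finite model property holds, if and only if the RBox well-quasi-orders the role chains of each sort. This criterion is effective. For box roles subject to reflexivity, transitivity, symmetry and inclusion axioms, consistency is decidable exactly when all roles are reflexive, or all are transitive and linearly ordered. In the latter case, with the RBox as part of the input, it is $\mathbf{F}_{\eps_0}$-hard. The results hold over every non-trivial complete Heyting algebra with effectively given truth degrees, including the two-element one.
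\end{abstract}

\section{Introduction}

The description logic $\mathrm{LE}$-$\mathcal{ALC}$ \cite{vdB} describes the formal concepts of a formal context enriched with modal relations. Its fuzzy version \FALC{} \cite{DM} allows the relations to take values in a Heyting algebra. In both logics the concepts form a lattice that need not be distributive, and ABox consistency is decided in polynomial time by a tableau without branching.

The first direction for future work in \cite{DM} consists of two problems. One is to handle cyclic TBoxes. The other is to find necessary or sufficient conditions on RBox axioms under which a decision procedure exists. Such axioms matter for the intended applications, since the epistemic and rough-set readings of the modal operators come with reflexivity, transitivity or symmetry \cite{rough}. In classical description logic, regularity of the RBox is the usual sufficient condition for decidability \cite{HS}, and unrestricted role inclusions lead to undecidability \cite{BGM}.

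In this work we treat the two problems together, and obtain a condition that is both necessary and sufficient. Read an inclusion $r_1\circ\dots\circ r_n\sqsubseteq r$ with $n\geq1$ as a rewriting rule $r\to r_1\cdots r_n$, and suppose that the rules keep box roles and diamond roles apart. Theorem~\ref{thm:main} says that reasoning with general TBoxes is decidable exactly when rewriting is a well-quasi-order on the words of each sort. The same condition characterizes the finite model property, and it can be tested on the RBox. No regularity is assumed. Theorem~\ref{thm:standard} adds reflexivity, and classifies all combinations of the standard axioms for box roles. For instance, one transitive box role gives a decidable logic, two unrelated ones give an undecidable logic, and an inclusion between the two restores decidability.

The decidable cases can be very hard. For linearly ordered transitive roles, with the RBox in the input, Theorem~\ref{thm:hard} shows that consistency is $\mathbf F_{\eps_0}$-hard. Hence no decision procedure for this family is provably terminating in Peano arithmetic.

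Our positive results follow the method of Blok and van Alten \cite{BvA} and of residuated frames \cite{GJ}, which obtains finite algebras from well-quasi-orders. The closest negative result that we know of is Chvalovsk\'y's undecidability theorem for the consequence relation of the full non-associative Lambek calculus \cite{Chv}, which uses a binary product. Here only unary operators are available. We use lattice polynomials to express concatenation of languages, and then apply a theorem of Je\.z and Okhotin \cite{JO}. The two sides meet because every failure of the well-quasi-order condition has a periodic witness. Kl\'ima and Kolegar \cite{KK} prove this for orders induced by finite ordered semigroups. We need it for arbitrary finite sets of non-erasing rules, and give a proof based on the work of Bucher, Ehrenfeucht and Haussler \cite{BEH}. Channel systems, which give our complexity bound, were used for substructural logics in \cite{GR}.

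\paragraph{Structure of the paper.} Section~\ref{sec:prelim} contains the preliminaries. Section~\ref{sec:logic} defines RBoxes and states the main results, and Section~\ref{sec:examples} gives examples. Section~\ref{sec:decide} presents the decision procedure and Section~\ref{sec:undec} the undecidability argument. Section~\ref{sec:dich} derives the two classifications, and Section~\ref{sec:hard} proves the lower bound. The periodicity theorem is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Many-valued polarity-based semantics}

We follow \cite{vague,DM}. Throughout, $\HH$ is a complete Heyting algebra with $0\neq1$. The degrees occurring in knowledge bases come from a fixed sublattice that contains $0$ and $1$ and has computable meet, join and order. Examples are any finite $\HH$, and the rationals in $[0,1]$. Since $\HH$ is distributive, its finitely generated sublattices are finite.

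For $R:A\times X\to\HH$, $f\in\HH^A$ and $u\in\HH^X$, put
\[
R^{(0)}[u](a)=\bigwedge_{x}\big(u(x)\to R(a,x)\big),\qquad R^{(1)}[f](x)=\bigwedge_{a}\big(f(a)\to R(a,x)\big).
\]
A \emph{formal context} is a triple $(A,X,I)$ with $I:A\times X\to\HH$. We write $f^\uparrow=I^{(1)}[f]$ and $u^\downarrow=I^{(0)}[u]$, and call sets of these two forms \emph{stable}. A \emph{concept} $c$ consists of an extension $\val c$ and an intension $\descr c$ with $\val c^\uparrow=\descr c$ and $\descr c^\downarrow=\val c$. Ordered by their extensions, the concepts form a complete lattice. Meets intersect extensions and joins intersect intensions.

Let $\{\alpha/x\}$ have value $\alpha$ at $x$ and $0$ elsewhere. The relation $R$ is \emph{$I$-compatible} if all sets $R^{(0)}[\{\alpha/x\}]$ and $R^{(1)}[\{\alpha/a\}]$ are stable. In that case all $R^{(0)}[u]$ and $R^{(1)}[f]$ are stable, being meets of stable sets. Since $f\subseteq R^{(0)}[u]$ iff $u\subseteq R^{(1)}[f]$, it follows that
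\begin{equation}\label{eq:compat}
R^{(0)}[u^{\downarrow\uparrow}]=R^{(0)}[u].
\end{equation}
Such a relation defines operators on concepts by $\val{\Box c}=R^{(0)}[\descr c]$ and $\descr{\Diamond c}=R^{(1)}[\val c]$. The \emph{degree of inclusion} of $c$ in $d$ is
\[
S(c,d)=\bigwedge_a\big(\val c(a)\to\val d(a)\big)=\bigwedge_x\big(\descr d(x)\to\descr c(x)\big).
\]
We have $c\leq d$ iff $S(c,d)=1$. The map $S$ turns joins in its first argument and meets in its second into meets, and
\begin{equation}\label{eq:S}
S(c,d)\wedge S(d,e)\leq S(c,e),\qquad S(\Diamond c,d)=S(c,\Box d),\qquad S(c,d)\leq S(\Box c,\Box d).
\end{equation}
Indeed, both sides of the equality are $\bigwedge_{a,x}(\val c(a)\wedge\descr d(x)\to R(a,x))$, and the third statement follows from the first two. In particular, $\Diamond$ is left adjoint to $\Box$.

\subsection{Rewriting and well-quasi-orders}

A \emph{rule} over a finite alphabet $\Gamma$ has the form $r\to u$ with $r\in\Gamma$ and $u\in\Gamma^*$. It is \emph{non-erasing} if $u$ is not the empty word $\eps$. Given a set of rules, we write $v\der w$ if $w$ is obtained from $v$ by finitely many applications of rules. Then $v$ \emph{derives} $w$ and is an \emph{ancestor} of $w$. If $v_1v_2\der w$, then $w=w_1w_2$ with $v_i\der w_i$. An \emph{upset} is a language containing all words derived from its members. Products of upsets are upsets.

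A quasi-order $\leq$ is a \emph{well-quasi-order} (wqo) if every infinite sequence has $i<j$ with $x_i\leq x_j$. Every subset of a wqo has a finite basis, products of two wqos are wqos, and the subword order is a wqo by Higman's lemma. We also use two facts about regular languages.
\begin{itemize}
\item[(R1)] A language that is upward closed for a wqo compatible with concatenation is regular \cite{EHR}.
\item[(R2)] For a finite set of rules, the ancestors of the words of a regular language form a regular language \cite{BO}.
\end{itemize}
A \emph{pattern} is a word $rz$ with $r\in\Gamma$, $z\neq\eps$ and $r\der rz$. A finite or infinite word is \emph{free} if none of its factors is a pattern.

\begin{theorem}[\cite{BEH}]\label{thm:BEH}
For a finite set of non-erasing rules, the following are equivalent:
(i) $\der$ is a wqo on $\Gamma^*$;
(ii) there are only finitely many free words;
(iii) every sufficiently long word has a factor $rzr$ with $r\in\Gamma$ and $r\der rzr$.
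\end{theorem}

The next theorem is proved in Appendix~\ref{app}. We write $w^\omega=www\cdots$.

\begin{theorem}[Periodicity]\label{thm:periodic}
If a finite set of non-erasing rules does not induce a wqo on $\Gamma^*$, then $w^\omega$ is free for some non-empty $w\in\Gamma^*$.
\end{theorem}

\section{Description logic \FALC{} with RBoxes}\label{sec:logic}

Fix a finite set $\Sigma=\SB\cup\SD$ of \emph{box roles} and \emph{diamond roles}. Concepts are given by
\[
C::=D\mid C\wedge C\mid C\vee C\mid [r]C\mid\langle s\rangle C,
\]
where $D$ is a primitive concept, $r\in\SB$ and $s\in\SD$. An \emph{interpretation} consists of a context with an $I$-compatible relation $R_r$ for each $r\in\Sigma$, a concept for each primitive concept, and an object or a feature for each individual name of the respective sort. The relation $R_r$ defines operators $\Box_r$ and $\Diamond_r$, which interpret $[r]$ and $\langle r\rangle$. We write the relations of diamond roles with their arguments in the opposite order to \cite{DM}.

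In \cite{DM} the sets $\SB$ and $\SD$ are disjoint. We allow them to overlap. A role in both sets is \emph{symmetric}: its box and its diamond are given by converse relations, as in \cite{rough}.

The \emph{ABox terms} $a:C$, $x::C$, $I(a,x)$ and $R_r(a,x)$ take the values $\val C(a)$, $\descr C(x)$, $I(a,x)$ and $R_r(a,x)$. A \emph{knowledge base} consists of a finite ABox of assertions $\alpha\leq t$ and $\alpha\not\leq t$, where $t$ is a term, and a finite TBox of inclusions $C\sqsubseteq C'$. An inclusion is interpreted by the order of the concept lattice, and can be written as $C\equiv C\wedge C'$. We impose no acyclicity condition.

For $w=r_1\cdots r_n$, let $\Box_w=\Box_{r_1}\cdots\Box_{r_n}$. If $w\in\SB^*$, let $[w]C=[r_1]\cdots[r_n]C$.

\begin{definition}
An \emph{RBox} $\RR$ is a finite set of rules over $\Sigma$. An interpretation satisfies $r\to u$ if $\Box_rc\leq\Box_uc$ for all concepts $c$ of its context. The RBox is \emph{sorted} if, in each rule $r\to u$, we have $u\in\SB^*$ when $r\in\SB$, and $u\in\SD^*$ when $r\in\SD$.
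\end{definition}

The rule $r\to r_1\cdots r_n$ is the counterpart of the classical axiom $r_1\circ\dots\circ r_n\sqsubseteq r$. By adjunction it is equivalent to $\Diamond_{r_n}\cdots\Diamond_{r_1}c\leq\Diamond_rc$. The rules $r\to\eps$, $r\to rr$ and $r\to s$ express reflexivity, transitivity and role inclusion. In every model of $\RR$, $v\der w$ implies $\Box_v\leq\Box_w$.

A knowledge base is \emph{$\RR$-consistent} if it has a model satisfying $\RR$. We call $\RR$ \emph{decidable} if $\RR$-consistency is decidable. It has the \emph{finite model property} (FMP) if every $\RR$-consistent knowledge base has such a model with $A$ and $X$ finite.

\begin{theorem}[Dichotomy]\label{thm:main}
For a sorted RBox $\RR$ of non-erasing rules, the following are equivalent.
\begin{enumerate}
\item $\RR$ is decidable.
\item $\RR$ has the FMP.
\item $\der$ is a wqo on $\SB^*$ and on $\SD^*$.
\item For each non-empty $w\in\SB^*\cup\SD^*$ there are $m<n$ with $w^m\der w^n$.
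\end{enumerate}
There is an algorithm that determines, given $\RR$, whether these conditions hold.
\end{theorem}

Call a role $r$ \emph{reflexive} if $r\der\eps$ and \emph{transitive} if $r\der rr$. Write $s\preceq r$ if $r\der s$.

\begin{theorem}[Standard axioms]\label{thm:standard}
Let every role be a box role, with any of them symmetric, and let $\RR$ consist of rules of the forms $r\to\eps$, $r\to rr$ and $r\to s$. Then $\RR$ is decidable iff it has the FMP, iff one of the following holds:
\begin{enumerate}
\item[(a)] all roles are reflexive;
\item[(b)] all roles are transitive, and any two are $\preceq$-comparable.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:hard}
The following problem is decidable and $\mathbf F_{\eps_0}$-hard: given a finite linearly ordered set of transitive box roles and a knowledge base, is the knowledge base consistent with these role axioms?
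\end{theorem}

All the models that we construct come from the following observation.

\begin{lemma}\label{lem:action}
Let $(A,X,I)$ be a context with maps $a\mapsto a\cdot r$ and $x\mapsto r\cdot x$, for $r\in\Sigma$, such that $I(a\cdot r,x)=I(a,r\cdot x)$. Then $R_r(a,x):=I(a\cdot r,x)$ is $I$-compatible, and
\[
\val{\Box_rc}(a)=\val c(a\cdot r),\qquad\descr{\Diamond_rc}(x)=\descr c(r\cdot x).
\]
The rule $r\to u$ is satisfied if $I(a\cdot r,x)\leq I(a\cdot u,x)$ for all $a,x$, where $u$ acts letter by letter from left to right.
\end{lemma}
\begin{proof}
We have $R_r^{(0)}[\{\alpha/x\}]=\{\alpha/r\cdot x\}^\downarrow$ and $R_r^{(1)}[\{\alpha/a\}]=\{\alpha/a\cdot r\}^\uparrow$. The displayed equations follow from $\val c=\descr c^\downarrow$ and $\descr c=\val c^\uparrow$. Iterating the first gives $\val{\Box_uc}(a)=\bigwedge_x(\descr c(x)\to I(a\cdot u,x))$, which proves the last claim.
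\end{proof}

\section{Examples of RBoxes}\label{sec:examples}

Let $r$ and $s$ represent two agents who classify the same objects. Transitivity expresses positive introspection, and reflexivity says that an agent's attributions of features are correct. The table lists instances of Theorems~\ref{thm:main} and~\ref{thm:standard}.

\begin{center}
\begin{tabular}{|l|l|c|}
\hline
\textbf{roles} & \textbf{RBox} & \textbf{decidable, with FMP}\\
\hline
box $r$ & empty & no\\
box $r$ & $r\to r^n$, for one $n\geq2$ & yes\\
box $r$, diamond $s$ & $r\to rr$, $s\to ss$ & yes\\
boxes $r,s$ & $r\to rr$, $s\to ss$ & no\\
boxes $r,s$ & $r\to rr$, $s\to ss$, $r\to s$ & yes\\
boxes $r,s$ & $r\to rr$, $s\to ss$, $r\to rs$ & yes\\
boxes $r,s$ & $r\to\eps$, $s\to\eps$ & yes\\
boxes $r,s$ & $r\to\eps$, $s\to ss$ & no\\
\hline
\end{tabular}
\end{center}

In the fourth row no power of $rs$ derives a higher power. In the sixth row every word of length three contains one of the patterns $rr$, $ss$, $rs$, so Theorem~\ref{thm:BEH} applies.

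\section{A decision procedure for checking consistency}\label{sec:decide}

In this section $\RR$ is any RBox and $\KK$ is a non-empty knowledge base. Let $N$ be the set of individual names and subconcepts in $\KK$. Let $\HH_\KK$ be the finite sublattice generated by $0$, $1$ and the degrees in $\KK$. To the terms $a:C$, $x::C$, $I(a,x)$ and $R_r(a,x)$ we associate the triples $(a,\eps,C)$, $(C,\eps,x)$, $(a,\eps,x)$ and $(a,r,x)$.

\begin{definition}
A \emph{table} for $\KK$ is a map $h:N\times\Sigma^*\times N\to\HH$ satisfying the following conditions whenever the entries are defined.
\begin{itemize}
\item[(T1)] $h(p,\eps,p)=1$ and $h(p,u,q)\wedge h(q,v,p')\leq h(p,uv,p')$.
\item[(T2)] $h(p,vrw,q)\leq h(p,vuw,q)$ for each rule $r\to u$ of $\RR$.
\item[(T3)] $h(p,w,C\wedge C')=h(p,w,C)\wedge h(p,w,C')$ and $h(C\vee C',w,q)=h(C,w,q)\wedge h(C',w,q)$.
\item[(T4)] $h(p,w,[r]C)=h(p,wr,C)$ and $h(\langle r\rangle C,w,q)=h(C,rw,q)$.
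\item[(T5)] $h(C,\eps,C')=1$ for each TBox axiom $C\sqsubseteq C'$, and each ABox assertion is true when its term receives the value of $h$ at the associated triple.
\end{itemize}
The table is \emph{regular} if $h(p,w,q)$ depends on $w$ only through its image under a homomorphism onto a finite monoid.
\end{definition}

A table plays the part of a clash-free completion in \cite{DM}, with role words recorded explicitly.

\begin{lemma}\label{lem:totable}
If $\KK$ is $\RR$-consistent, it has a table with values in $\HH_\KK$.
\end{lemma}
\begin{proof}
Fix a model. Assign to each $p\in N$ a concept $\hat p$. If $p$ is a concept, $\hat p$ is its interpretation. An object $a$ gives the concept with intension $I(a,\cdot)$, and a feature $x$ gives the concept with extension $I(\cdot,x)$. Then $S(\hat a,c)=\val c(a)$ and $S(c,\hat x)=\descr c(x)$, and $S(\hat a,\Box_r\hat x)=R_r(a,x)$ by \eqref{eq:compat}. Together with \eqref{eq:S}, this shows that $h(p,w,q)=S(\hat p,\Box_w\hat q)$ is a table.

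Replace each value by the largest element of $\HH_\KK$ below it. This operation preserves finite meets, and does not change which elements of $\HH_\KK$ lie below the value. So the result is a table.
\end{proof}

\begin{lemma}\label{lem:tomodel}
If $\KK$ has a table, it is $\RR$-consistent. If the table is regular, the model can be chosen finite.
\end{lemma}
\begin{proof}
Let $A=N\times\Sigma^*$, $X=\Sigma^*\times N$ and $I((p,u),(v,q))=h(p,uv,q)$. Put $(p,u)\cdot r=(p,ur)$ and $r\cdot(v,q)=(rv,q)$. By Lemma~\ref{lem:action} and (T2), this gives $I$-compatible relations satisfying $\RR$.

For $n\in N$ put $\val{\hat n}(p,u)=h(p,u,n)$ and $\descr{\hat n}(v,q)=h(n,v,q)$. Then
\[
\val{\hat n}^\uparrow(v,q)=\bigwedge_{(p,u)}\big(h(p,u,n)\to h(p,uv,q)\big)=h(n,v,q).
\]
Here $\geq$ follows from (T1), and $\leq$ from the instance $(p,u)=(n,\eps)$. Dually $\descr{\hat n}^\downarrow=\val{\hat n}$, so $\hat n$ is a concept.

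Interpret each primitive $D\in N$ by $\hat D$, an object name $a$ by $(a,\eps)$, and a feature name $x$ by $(\eps,x)$. By induction, using (T3), (T4) and Lemma~\ref{lem:action}, each concept $C\in N$ is interpreted by $\hat C$. Thus every ABox term has the value that $h$ assigns to it. If $h(C,\eps,C')=1$, then $\hat C\leq\hat C'$ by (T1). Hence (T5) makes this a model of $\KK$. For a regular table, use the finite monoid in place of $\Sigma^*$.
\end{proof}

\begin{proposition}\label{prop:dec}
Suppose that $\der$ is a wqo on both $\SB^*$ and $\SD^*$, or that its converse is a wqo on both. Then $\RR$ has the FMP and is decidable, by a procedure that is uniform in $\RR$.
\end{proposition}
\begin{proof}
Let $h$ be a table with values in $\HH_\KK$. We turn it into a regular one. The language $W=\SD^*\SB^*$ is closed under factors. Define
\[
h'(p,w,q)=\bigwedge\{h(p,w',q)\mid w\der w'\in W\}.
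\]
By (T2), $h'$ agrees with $h$ on $W$, so it satisfies (T5). Conditions (T2) and (T3) are immediate, and (T1) follows by splitting derivations from $uv$. For (T4), let $r\in\SB$. Then $h'(p,w,[r]C)$ is the meet of the values $h(p,w'r,C)$ with $w\der w'\in W$. Each such $w'r$ lies in $W$ and is derived from $wr$. Conversely, a word of $W$ derived from $wr$ has the form $w'u$ with $w\der w'\in W$ and $r\der u$, and $h(p,w'r,C)\leq h(p,w'u,C)$. So the meet equals $h'(p,wr,C)$. Diamonds are treated symmetrically.

Fix $p,q$ and $\delta\in\HH_\KK$, and let $U$ be the upset $\{w\mid\delta\leq h(p,w,q)\}$. Consider the pairs $(u,v)\in\SD^*\times\SB^*$ with $uv\in U$. Under the first hypothesis, they form an upward closed subset of a product of two wqos. Under the second, their complement does. This subset is a finite union of products of upward closed languages, which are regular by (R1). In both cases $W\setminus U$ is regular. Now $\delta\leq h'(p,w,q)$ iff $w$ is not an ancestor of a word of $W\setminus U$, which is a regular condition by (R2). Hence $h'$ is regular, and Lemmas~\ref{lem:totable} and~\ref{lem:tomodel} give the FMP.

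To decide consistency, run two searches in parallel. The first enumerates finite monoids, homomorphisms onto them and $\HH_\KK$-valued maps, and checks (T1)--(T5) in the finite monoid. It succeeds iff $\KK$ is $\RR$-consistent. The second looks for finitely many instances of (T1)--(T5) that no $\HH_\KK$-valued map satisfies. Each instance involves finitely many entries and $\HH_\KK$ is finite. So by compactness this search succeeds iff $\KK$ is not $\RR$-consistent.
\end{proof}

\begin{remark}
Fix a finite $\HH$ and an RBox for which mutual derivability has finitely many classes. Then consistency is decidable in polynomial time. Tables factor through these classes and so have polynomially many entries. All conditions except the negative assertions can be read as monotone saturation rules, and the negative assertions are tested on the result. This covers the case where (a) and (b) of Theorem~\ref{thm:standard} both hold, since each non-empty word is then equivalent to a greatest letter in it.
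\end{remark}

\section{Undecidability}\label{sec:undec}

We first show that TBoxes can express inclusions between languages of role words. Let $\RR$ be any RBox.

\begin{definition}
A \emph{word system} has finitely many variables, a distinguished variable $G$, and finitely many constraints of the forms
\[
u\in Y,\qquad Y_1\cap Y_2\subseteq Y,\qquad Y_1Y_2\subseteq Y,\qquad Y_1u^{-1}\subseteq Y,
\]
where $u\in\SB^*$ and $Y_1u^{-1}=\{w\mid wu\in Y_1\}$. A \emph{solution} assigns an upset $U_Y\subseteq\Sigma^*$ to each variable so that the constraints hold. It is \emph{safe} if $\eps\notin U_G$.
\end{definition}

\begin{lemma}\label{lem:sim}
From a word system one can compute, in polynomial time, a knowledge base that is $\RR$-consistent iff the system has a safe solution. If the knowledge base has a finite model satisfying $\RR$, there is a safe solution consisting of regular languages.
\end{lemma}
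\begin{proof}
We use primitive concepts $E,Q,K_1,K_2$, and $C_Y,P_Y$ for each variable $Y$. Call $Q$, $K_1$, $K_2$ and the $P_Y$ \emph{parameters}. For each parameter $K$, the TBox contains $K\sqsubseteq[r]K$ for $r\in\SB$ and $\langle r\rangle K\sqsubseteq K$ for $r\in\SD$. Put
\[
\theta_Y(C)=\big(((C\vee P_Y)\wedge K_2)\vee Q\big)\wedge K_1.
\]
The constraints are translated as follows.
\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{constraint}&\textbf{TBox axioms}\\
\hline
$u\in Y$ & $E\sqsubseteq[u]C_Y$\\
$Y_1\cap Y_2\subseteq Y$ & $C_{Y_1}\wedge C_{Y_2}\sqsubseteq C_Y$\\
$Y_1Y_2\subseteq Y$ & $C_{Y_1}\sqsubseteq\theta_{Y_1}(E)$ and $\theta_{Y_1}(C_{Y_2})\sqsubseteq C_Y$\\
$Y_1u^{-1}\subseteq Y$ & $[u]C_{Y_1}\sqsubseteq C_Y$\\
\hline
\end{tabular}
\end{center}
The ABox is $\{1\leq a:E,\ 1\not\leq a:C_G\}$.

\emph{From models to solutions.} In a model, let $U_Y=\{w\mid E\leq\Box_wC_Y\}$. These sets are upsets, and $\eps\notin U_G$ by the ABox. Only the product constraints need an argument. Each parameter satisfies $K\leq\Box_vK$ for all $v\in\Sigma^*$. Thus $\Box_vc\vee K\leq\Box_v(c\vee K)$ and $\Box_vc\wedge K\leq\Box_v(c\wedge K)$, and hence $\theta_Y(\Box_vc)\leq\Box_v\theta_Y(c)$. If $u\in U_{Y_1}$ and $v\in U_{Y_2}$, then
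\[
E\leq\Box_uC_{Y_1}\leq\Box_u\theta_{Y_1}(E)\leq\Box_u\theta_{Y_1}(\Box_vC_{Y_2})\leq\Box_{uv}\theta_{Y_1}(C_{Y_2})\leq\Box_{uv}C_Y.
\]

Suppose that the model is finite, and let $\rho_r(x,\cdot)=R_r(\cdot,x)^\uparrow$. By $I$-compatibility, $R_r(\cdot,x)=\rho_r(x,\cdot)^\downarrow$. So if $\val c=f^\downarrow$ with $f\in\HH^X$, then \eqref{eq:compat} gives
\[
\val{\Box_rc}=R_r^{(0)}[f]=g^\downarrow,\qquad\text{where } g(y)=\bigvee_x\big(f(x)\wedge\rho_r(x,y)\big).
\]
The values of $\descr{C_Y}$ and of the $\rho_r$ generate a finite sublattice. Hence there are finitely many concepts $\Box_wC_Y$. They are the states of an automaton that recognizes $U_Y$, reading from right to left.

\emph{From solutions to models.} Let $(U_Y)$ be a safe solution. Let $A$ consist of $\Sigma^*\times\{1,2\}$, a point $q$, and a point $p_Y$ for each variable. For $Z\subseteq A$ write $Z_i=\{w\mid(w,i)\in Z\}$. Call $Z$ \emph{closed} if $Z_1$ and $Z_2$ are upsets and
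\[
p_Y\in Z\ \text{ implies }\ U_YZ_1\subseteq Z_2,\qquad\qquad q\in Z\ \text{ implies }\ Z_2\subseteq Z_1.
\]
Intersections of closed sets are closed. Let $X$ be the family of closed sets, and let $I$ be membership, with values in $\{0,1\}\subseteq\HH$. Put $(w,i)\cdot r=(wr,i)$, let $r$ fix the other points, and put $r\cdot Z=\{b\in A\mid b\cdot r\in Z\}$. This set is closed. By Lemma~\ref{lem:action} we obtain a model of $\RR$.

Each closed $Z$ is the extension of a concept, whose intension is the family of closed supersets of $Z$. On these concepts, meet is intersection, join is the closure of the union, and $\Box_rZ=r\cdot Z$. Interpret
\begin{gather*}
E=\{(\eps,1)\},\qquad C_Y=U_Y\times\{1\},\qquad a=(\eps,1),\\
K_i=\Sigma^*\times\{i\},\qquad P_Y=\{p_Y\},\qquad Q=\{q\}.
\end{gather*}
The parameters are fixed by all $\Box_r$. For an upset $V$, the four operations of $\theta_Y$ transform $V\times\{1\}$ successively into
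\[
(V\times\{1\})\cup(U_YV\times\{2\})\cup\{p_Y\},\quad U_YV\times\{2\},\quad(U_YV\times\{1,2\})\cup\{q\},\quad U_YV\times\{1\}.
\]
Therefore every TBox axiom holds. The ABox holds because the solution is safe.
\end{proof}

Call a non-empty word $w$ \emph{rigid} if the only prefix of $w^\omega$ that it derives is $w$ itself. The empty word counts as a prefix.

\begin{proposition}\label{prop:undec}
If some $w\in\SB^*$ is rigid, then $\RR$ is undecidable and lacks the FMP.
\end{proposition}
\begin{proof}
Consider finite systems of constraints $0\in Y$, $1\in Y$, $Y_1\cap Y_2\subseteq Y$ and $Y_1+Y_2\subseteq Y$ on subsets of $\mathbb N$, where $+$ is elementwise addition. These are conjunctive grammars over a one-letter alphabet. Each has a least solution $(S_Y)$, and it is undecidable whether a specified component $S_{Y_0}$ is empty \cite{JO}.

Replace $0$ by $\eps$, $1$ by $w$ and addition by concatenation. Add a variable $G$ with the constraints $Y_0\cap Y_0\subseteq G$ and $Gw^{-1}\subseteq G$. We claim that this word system has a safe solution iff $S_{Y_0}=\emptyset$.

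In any solution, $n\in S_Y$ implies $w^n\in U_Y$, by minimality of $(S_Y)$. So $S_{Y_0}\neq\emptyset$ forces $\eps\in U_G$. Conversely, suppose that $S_{Y_0}=\emptyset$, and define upsets by
\begin{align*}
U_Y&=\{v\mid\text{every prefix of $w^\omega$ derived from $v$ is $w^n$ for some $n\in S_Y$}\},\\
U_G&=\{v\mid v\text{ derives no }w^n,\ n\geq0\}.
\end{align*}
The constraints $\eps\in Y$ and the intersection constraints hold directly, and $w\in Y$ holds by rigidity. Suppose that $v_i\in U_{Y_i}$ and that $v_1v_2$ derives a prefix of $w^\omega$. Split this prefix as $z_1z_2$ with $v_i\der z_i$. Then $z_1=w^{n_1}$ with $n_1\in S_{Y_1}$. So $z_2$ is again a prefix of $w^\omega$, and $z_2=w^{n_2}$ with $n_2\in S_{Y_2}$. This verifies the product constraints. Finally $U_{Y_0}\subseteq U_G$, $U_Gw^{-1}\subseteq U_G$ and $\eps\notin U_G$. The claim follows, and Lemma~\ref{lem:sim} gives undecidability.

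If $\RR$ had the FMP, then $S_{Y_0}=\emptyset$ would be equivalent to the existence of a regular safe solution. Such solutions can be enumerated and checked. Since $S_{Y_0}\neq\emptyset$ is also semidecidable, emptiness would be decidable, a contradiction.
\end{proof}

\section{Proofs of the classification theorems}\label{sec:dich}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition 3 implies 1 and 2 by Proposition~\ref{prop:dec}. It implies 4 by considering the sequence $w,w^2,w^3,\dots$.

Suppose that 3 fails. Exchanging objects and features dualizes the concept lattice, exchanges boxes and diamonds, and reverses the right-hand sides of the rules. All four conditions are invariant under this duality. So we may assume that $\der$ is not a wqo on $\SB^*$. As $\RR$ is sorted, Theorem~\ref{thm:periodic} applies to the rules of the box roles, and gives a non-empty $w\in\SB^*$ with $w^\omega$ free.

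Suppose that $w^m$ derives a longer prefix of $w^\omega$. Consider the first letter of $w^m$ that yields at least two letters. Its yield starts at its own position in $w^\omega$, and is therefore a pattern. This is impossible, so 4 fails. Since the rules are non-erasing, the case $m=1$ also shows that $w$ is rigid. Hence 1 and 2 fail by Proposition~\ref{prop:undec}.

To test 3, treat each sort separately. Search in parallel for a length at which no word is free, and for a non-empty $w$ with $w^\omega$ free. Both tests are effective, because the patterns form a context-free language and the factors of $w^\omega$ form a regular one. By Theorems~\ref{thm:BEH} and~\ref{thm:periodic}, exactly one search succeeds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
In case (a), each word derives all its subwords, so the converse of $\der$ is a wqo. In case (b), $r\der rs$ whenever $s\preceq r$. A word that is free for the rules $r\to rs$ with $s\preceq r$ is strictly increasing. So these rules induce a wqo by Theorem~\ref{thm:BEH}, and $\der$ contains it. In both cases Proposition~\ref{prop:dec} applies.

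Suppose that (a) and (b) fail. By Proposition~\ref{prop:undec}, it suffices to find a rigid word. We use three observations. Every letter in a word derived from $r$ is $\preceq r$. A non-reflexive role derives only non-empty words without reflexive letters. If $r$ derives a word of length at least two containing $r$, then $r$ is transitive: the derivation tree has a branching node $r'$ with $r\preceq r'\preceq r$, and so $r\der r'r'\der rr$.

Fix a non-reflexive role $t$. In each case below, $y_r$ denotes the part derived from $r$ in a prefix of $w^\omega$ derived from $w$.

\noindent 1.~Some role $r$ is not transitive. If $r$ is not reflexive, then $w=r$ is rigid. Otherwise take $w=rt$. The word $y_t$ is non-empty and omits $r$, so $y_t=t$. Then $y_r$ ends in $r$, so $y_r=r$ by the third observation.

\noindent 2.~There are incomparable roles $r$ and $s$, one of which, say $s$, is not reflexive. Take $w=rs$. The word $y_s$ is non-empty and omits $r$, so $y_s=s$. The word $y_r$ ends in $r$ and omits $s$, so $y_r=r$.

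\noindent 3.~There are incomparable reflexive roles $r$ and $s$. Take $w=rst$. As before $y_t=t$, and so $y_ry_s=(rst)^krs$ for some $k\geq0$. Since $y_r$ omits $s$ and $y_s$ omits $r$, we get $k=0$.
\end{proof}

\section{Complexity of linearly ordered transitive roles}\label{sec:hard}

A \emph{priority channel system} is a finite automaton that reads from and writes to finitely many FIFO channels, with messages in $\{0,\dots,d\}$. At any time a message may be \emph{superseded}, that is, deleted, if it is immediately followed by a message at least as large. Deciding whether such a system reaches a state $q_f$ from a state $q_0$ with empty channels is $\mathbf F_{\eps_0}$-hard \cite[Section~5]{HSS}. We refer to \cite{Sch} for the fast-growing complexity classes.

One channel suffices. Given $k$ channels, add a message $\flat$ below all others and messages $\$_1<\dots<\$_k$ above all others. Store the contents as $x_1\flat\$_1\cdots x_k\flat\$_k$. Simulate each transition by one rotation. For $i=1,\dots,k$, the rotation copies $x_i$ from the head to the tail, applies the transition if it concerns channel $i$, and then reads and rewrites $\flat\$_i$. Perform one more rotation before accepting. If a $\flat$ or a $\$_i$ is superseded, the system blocks by the end of the next rotation. Otherwise every superseding step takes place within some $x_i$, and is a step of the original system.

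\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Decidability follows from Proposition~\ref{prop:dec}, as in case (b) above. For hardness, take a system with one channel, and transitive box roles $o\prec r_0\prec\dots\prec r_d$. Each role derives exactly the non-empty words whose letters are $\preceq$ it. Let $\varphi$ be the homomorphism with $\varphi(i)=r_io^{i+1}$. We use a variable $Y_q$ for each state $q$, with $G=Y_{q_0}$, and the constraints
\begin{align*}
&\eps\in Y_{q_f}\ \text{ and }\ \varphi(i)Y_{q_f}\subseteq Y_{q_f}&&\text{for each message $i$},\\
&\varphi(i)Y_{q'}\subseteq Y_q&&\text{for each transition from $q$ to $q'$ reading $i$},\\
&Y_{q'}\varphi(i)^{-1}\subseteq Y_q&&\text{for each transition from $q$ to $q'$ writing $i$}.
\end{align*}
A product with a fixed word $u$ is expressed by an auxiliary variable containing $u$. Let $V_q$ be the set of channel contents with which $q_f$ is reachable from $q$.

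Every solution satisfies $\varphi(V_q)\subseteq U_{Y_q}$, by induction on the length of a run. For superseding steps, note that $\varphi(j)\der\varphi(ij)$ when $i\leq j$. So if $\eps\in V_{q_0}$, there is no safe solution.

Conversely, consider the upsets
\[
U_{Y_q}=\{v\mid\text{for all $y$, if $v\der\varphi(y)$ then $y\in V_q$}\}.
\]
The constraints for $q_f$ and for writing hold directly. For reading, let $v\in U_{Y_{q'}}$ and $\varphi(i)v\der\varphi(y)$. The initial $r_i$ yields a non-empty prefix of $\varphi(y)$. Let $r_j$ be the last letter other than $o$ in this prefix, so that $j\leq i$. The factor $o^{i+1}$ yields at least $i+1$ copies of $o$, all within the run of length $j+1$ that follows $r_j$. Thus $j=i$ and the whole run is used. Consequently $y=ziy'$, where all messages of $z$ are at most $i$ and $v\der\varphi(y')$. We have $y'\in V_{q'}$. The system can supersede $z$ and then read $i$, so $y\in V_q$.

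This solution is safe when $\eps\notin V_{q_0}$. Lemma~\ref{lem:sim} completes the reduction.
\end{proof}

An algorithm that provably terminates in Peano arithmetic runs in time eventually bounded by a fast-growing function $F_\alpha$ with $\alpha<\eps_0$. The hierarchy is strict \cite{Sch}, so no such algorithm solves the problem of Theorem~\ref{thm:hard}.

\section{Conclusions and future directions}

For sorted RBoxes of non-erasing rules, and for the standard axioms on box roles, we have determined exactly when \FALC{} with general TBoxes is decidable. In both classes, decidability coincides with the finite model property and does not depend on the algebra of truth values. Several questions remain.

\medskip\noindent\textit{Further RBoxes.}\ \ Propositions~\ref{prop:dec} and~\ref{prop:undec} also apply to RBoxes that are not sorted, or that combine reflexivity with arbitrary role chains, but we do not classify those RBoxes. A small case left open is $\{r\to\eps,\ s\to ss,\ s\to sr\}$ with two box roles.

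\medskip\noindent\textit{Upper bounds.}\ \ Our procedure comes with no general time bound. We do not know the exact complexity in cases (a) and (b) of Theorem~\ref{thm:standard}.

\medskip\noindent\textit{Restricted TBoxes.}\ \ Our reductions use cyclic inclusions. For empty or acyclic TBoxes, Proposition~\ref{prop:dec} still gives a sufficient condition for decidability, but by \cite{DM} it is not necessary.

\appendix
\section{Proof of Theorem~\ref{thm:periodic}}\label{app}

If all languages $L(r)=\{w\mid r\der w\}$ were regular, the theorem would follow from Theorem~\ref{thm:BEH} by pumping. In general they are only context-free. We choose an infinite free word by a minimality argument, show that an automaton can track derivability along it, and then pump that automaton.

We begin with a relative form of Theorem~\ref{thm:BEH}.

\begin{lemma}\label{lem:relative}
Let $P$ be a possibly infinite set of rules $\delta\to\delta z$, $z\neq\eps$, over a finite alphabet. Let $Y$ be a language closed under factors and $P$-ancestors. Suppose that every sufficiently long word of $Y$ contains a right-hand side of $P$ as a factor. Then $\der_P$ is a wqo on $Y$, and every sufficiently long word of $Y$ has a factor $\delta z\delta$ with $\delta\der_P\delta z\delta$. The same holds for rules $\delta\to z\delta$.
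\end{lemma}
\begin{proof}
Choose $M\geq2$ such that all words of $Y$ of length $M$ contain a right-hand side. Let $P'$ consist of the rules of $P$ whose right-hand sides have length at most $M$, and the rules $\delta\to\delta z$ for all words $\delta z\notin Y$ of length $M$. No word of length $M$ is free for $P'$, so Theorem~\ref{thm:BEH} applies to $P'$. By backward induction, a $P'$-derivation ending in $Y$ stays in $Y$ and uses only rules of $P$. Both conclusions follow. The last statement follows by reversal.
\end{proof}

\subsection{Choice of an infinite free word}

Fix rules as in Theorem~\ref{thm:periodic}, and let $m\geq2$ bound the lengths of their right-hand sides. Consider the languages that are closed under factors and ancestors and contain infinitely many free words. By Theorem~\ref{thm:BEH}, $\Gamma^*$ is one. Each contains free words of every length, and there are finitely many words of each length. So the intersection of a chain of such languages is another one. By Zorn's lemma there is a minimal one, $Y$.

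The free words of $Y$ form an infinite language closed under factors. By the standard compactness argument, it contains all factors of some \emph{uniformly recurrent} infinite word $\xi$. This means that each factor of $\xi$ occurs in all sufficiently long factors of $\xi$.

Add a \emph{mark} $\bar r$ for each $r\in\Gamma$, and let $\pi$ erase the bars. A word over $\Gamma\cup\bar\Gamma$ \emph{spans} $x\in\Gamma^*$ if $x$ results from replacing each occurrence of a mark $\bar r$ by a word of $L(r)$ of length at least two. Let $Y_n$ consist of the words that span a factor of $\xi$ and do not contain $n$ consecutive unmarked letters. This language is closed under factors. It is also closed under \emph{contraction}, that is, replacing a factor $z$ with $|z|\geq2$ and $r\der\pi(z)$ by $\bar r$.

\begin{lemma}\label{lem:marks}
For each $n$, every sufficiently long word of $Y_n$ has a factor $\bar rz\bar r$ with $r\der\pi(\bar rz\bar r)$.
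\end{lemma}
\begin{proof}
Suppose first that $\pi(\mu)$ is free for infinitely many $\mu\in Y_n$. The ancestors of these free words $\pi(\mu)$ form a subset of $Y$ that is closed under factors and ancestors and contains infinitely many free words. By minimality it is all of $Y$.

Hence each factor $x$ of $\xi$ with $|x|\geq n$ derives some $\pi(\mu)$ with $\mu\in Y_n$, which in turn derives the factor $x'$ of $\xi$ spanned by $\mu$. There is a mark among the first $n$ letters of $\mu$. So in the derivation $x\der x'$, one of the first $n$ letters \emph{expands}, that is, yields at least two letters. Iterating gives factors $x_0\der x_1\der\cdots$ of $\xi$, with such an expansion at every stage.

Let $i\leq n$ be the least position that expands at infinitely many stages. From some stage on no earlier position expands, so the yield of the $i$-th letter always starts at position $i$. Choose two such stages $k<l$ at which position $i$ expands and carries the same letter $r$. The yield in $x_l$ of the $i$-th letter of $x_k$ starts with $r$ and has length at least two. This is a pattern in $\xi$, a contradiction.

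Thus $\pi(\mu)$ contains a pattern for every sufficiently long $\mu\in Y_n$. The pattern starts at a mark, since otherwise expanding its marks would give a pattern in $\xi$. Now apply Lemma~\ref{lem:relative} to $Y_n$ and the rules $\bar r\to\bar rz$ with $z\neq\eps$ and $r\der\pi(\bar rz)$. Closure under ancestors holds by contraction.
\end{proof}

\subsection{Derivations that cross a position}

An \emph{$r$-edge} is an occurrence in $\xi$ of a word of $L(r)$ of length at least two. We call $r$ its label.

\begin{lemma}\label{lem:overlap}
There is a number $c$ with the following property. Let $J$ be an interval of $c$ positions of $\xi$. Let $\mathcal E$ be a finite set of edges starting in $J$, such that any $m$ consecutive positions of $J$ include the start of a member of $\mathcal E$. Then some member of $\mathcal E$ has the same label and start as an edge contained in $J$. The same holds with ends in place of starts.
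\end{lemma}
\begin{proof}
Otherwise there are counterexamples $(J,\mathcal E)$ of every length. A counterexample can be moved to any other occurrence of a factor that covers $J$ and all of $\mathcal E$. By uniform recurrence we can therefore arrange $m|\Gamma|+1$ counterexamples $(J_k,\mathcal E_k)$ so that $|J_1|\geq m$, and $J_{k+1}$ contains $J_k$ and all edges of $\mathcal E_k$.

Fix $m$ consecutive positions of $J_1$, and choose from each $\mathcal E_k$ an edge starting among them. Two of these edges, from $\mathcal E_k$ and $\mathcal E_l$ with $k<l$, have the same label and start. The first is contained in $J_l$, contradicting the choice of $(J_l,\mathcal E_l)$. The argument for ends is symmetric.
\end{proof}

Fix $c$ that works for both starts and ends.

\begin{lemma}\label{lem:rect}
For each $r\in\Gamma$ there are finitely many pairs of languages $(V,V')$, each with $VV'\subseteq L(r)$, that have the following property. If $x$ and $y$ are non-empty and $xy\in L(r)$ is a factor of $\xi$, then $(x,y)\in V\times V'$ for one of these pairs.
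\end{lemma}
\begin{proof}
Let $\tau$ consist of an occurrence of such a word $xy$, its division into $x$ and $y$, and a derivation tree from $r$. The nodes whose yields meet both $x$ and $y$ form a path, the \emph{spine}. Their yields are edges. List, from left to right, the children of spine nodes that lie entirely in $x$. Represent each by its yield if that is a single letter, and by the mark of its label otherwise. The resulting word spans $x$. Each spine node contributes at most $m-1$ consecutive letters to it, and the yield of that node starts at the first of these letters. So among any $m$ consecutive letters there is one at which the yield of a spine node starts.

Divide each maximal run of unmarked letters into blocks of length $c$ and a shorter remainder. In each block, Lemma~\ref{lem:overlap} gives a spine node, with label $p$ say, and a $p$-edge $e$ inside the block that starts where the yield of this node starts. Replace $e$ by a new letter $(p,e)$, and associate this occurrence with the node. Call the resulting word $\alpha_\tau$.

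As $|e|\leq c$, there are finitely many new letters. Put $\pi(p,e)=p$. Let $Z$ be the language of words that become members of $Y_{2c}$ when each $(p,e)$ is replaced by $\bar p$. Then $\alpha_\tau\in Z$. Let $P$ consist of the rules
\[
\delta\to z\delta,\qquad\text{where }\delta\notin\Gamma,\ z\neq\eps\text{ and }\pi(\delta)\der\pi(z\delta).
\]
The language $Z$ is closed under factors and, by contraction, under $P$-ancestors. By Lemma~\ref{lem:marks}, its sufficiently long words contain a right-hand side of $P$. So $\der_P$ is a wqo on $Z$ by Lemma~\ref{lem:relative}.

Let $V_\tau$ be the set of words obtained from $\alpha_\tau$ by replacing each occurrence of a mark $\bar q$ by a word of $L(q)$, and each occurrence of $(p,e)$ by a word $ue$ with $p\der up$. Let $\tau'$ be another such tree, with left word $x'$. We claim that
\begin{equation}\label{eq:left}
\alpha_\tau\der_P\alpha_{\tau'}\quad\text{implies}\quad x'\in V_\tau .
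\end{equation}
Indeed, $\alpha_{\tau'}$ results from replacing each letter $\delta\notin\Gamma$ of $\alpha_\tau$ by some $z\delta$, with $z$ possibly empty and $\pi(\delta)\der\pi(z\delta)$. The part $u$ of $x'$ that corresponds to $z$ is derived from $\pi(z)$, so $\pi(\delta)\der u\pi(\delta)$. If $\delta=\bar q$, then $z\delta$ corresponds to a word of $uL(q)\subseteq L(q)$. If $\delta=(p,e)$, it corresponds to $ue$ with $p\der up$. This proves \eqref{eq:left}.

Apply the mirror construction to $y$. It gives a word $\beta_\tau$ in a second wqo, and a language $V'_\tau$ in which $(p,e)$ is replaced by $ev$ with $p\der pv$. The mirror image of \eqref{eq:left} holds.

We have $V_\tau V'_\tau\subseteq L(r)$. To see this, modify the tree $\tau$. Replace the subtrees at marks as required. For each new letter, insert the derivation $p\der up$ or $p\der pv$ directly above the associated spine node. This places $u$ immediately before $e$, or $v$ immediately after $e$, and the insertions on the two sides are independent.

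Finally, the pairs $(\alpha_\tau,\beta_\tau)$ lie in a product of two wqos, so they have a finite basis. By \eqref{eq:left} and its mirror image, the pairs $(V_\tau,V'_\tau)$ for $\tau$ in this basis are as required.
\end{proof}

\subsection{Passing to a periodic word}

Write $\xi(i,j]=\xi_{i+1}\cdots\xi_j$. For $0\leq i<k$ let
\[
F(i,k)=\{(r,j)\mid j\geq k\text{ and }\xi(i,j]\in L(r)\}.
\]
For fixed $k$, this set is determined by which of the languages $L(r)$, and which of the finitely many languages $V$ of Lemma~\ref{lem:rect}, contain $\xi(i,k]$. So it takes at most $n_0$ values, where $n_0$ does not depend on $k$. For each $k$, number these values by elements of $\{1,\dots,n_0\}$. Note that $F(i,k-1)$ determines $F(i,k)$.

Annotate the letter $\xi_k$ with three items:
\begin{itemize}
\item the number of $F(k-1,k)$;
\item the partial map taking the number of $F(i,k-1)$ to that of $F(i,k)$, for $i<k-1$;
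\item the partial map taking the number of $F(i,k)$ to $\{r\mid(r,k)\in F(i,k)\}$.
\end{itemize}
This gives a word $\hat\xi$ over a finite alphabet. While reading $\hat\xi(i,j]$, a finite automaton can maintain the number of $F(i,k)$, and at the end report which letters derive $\xi(i,j]$. Hence there are regular languages $\hat L(r)$ of non-empty annotated words such that a factor of $\hat\xi$ lies in $\hat L(r)$ iff its underlying word lies in $L(r)$.

Call an annotated word \emph{bad} if it is one of the following:
\begin{enumerate}
\item a single letter over $r$ that is not in $\hat L(r)$;
\item a word of $\hat L(r_1)\cdots\hat L(r_n)\setminus\hat L(r)$, for some rule $r\to r_1\cdots r_n$;
\item a word of $\hat L(r)$ of length at least two whose first letter lies over $r$.
\end{enumerate}
The bad words form a regular language, and none is a factor of $\hat\xi$. So the words without bad factors form an infinite regular language closed under factors. By the pumping lemma, it contains all powers of some non-empty word $\hat w$. Let $w$ be the underlying word of $\hat w$.

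By items 1 and 2 and induction on derivation trees, every factor of $\hat w^\omega$ whose underlying word is in $L(r)$ belongs to $\hat L(r)$. By item 3, $w^\omega$ is therefore free. This proves Theorem~\ref{thm:periodic}.\qed

\end{document}
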